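# Conditional Conformal Prediction by Design: An Exact Coverage Law and the Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which points should be labeled in order to calibrate a prediction set over a $d$-dimensional linear class of covariate shifts. The method of Gibbs, Cherian and Candès has exact coverage over such a class. With i.i.d. calibration data, however, its threshold can be infinite on rare groups, and no exact law is known for its coverage given those data. For disjoint groups, stratified sampling and order statistics remove both defects. We extend these two tools to every linear class. We draw the covariates from a design built from determinants and pass the threshold through $d$ of the labeled points. The calibration-conditional coverages under all shifts then have an explicit joint law that does not depend on the distribution of the response. With $\lceil d/\alpha\rceil-1$ labels, this gives a finite threshold with coverage exactly $1-\alpha$ under every shift. When $1/\alpha$ is an integer, $n>3d/\alpha$ labels give coverage variance at most $\alpha(1-\alpha)d/(n-3d/\alpha)$, which is minimax to leading order. In the same case, a reweighted form of conditional calibration needs only $d(1-\alpha)/\alpha$ labels, the exact minimum for designs chosen before labeling. None of these bounds involves the size of a group or of a likelihood ratio.

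## 1 Introduction

Let $P=P_X\times P_{Y\mid X}$ be a distribution on $\mathcal X\times\mathcal Y$, let $S(x,y)$ be a fixed real conformity score, and let $(X_{n+1},Y_{n+1})\sim P$ be a test point. Given a $d$-dimensional linear space $\mathcal F$ of functions on $\mathcal X$, Gibbs, Cherian and Candès (2025a) turn $n$ i.i.d. labeled examples into a randomized prediction set with

$$
\mathbb E\big[f(X_{n+1})\big(\mathbf 1\{Y_{n+1}\in\hat C(X_{n+1})\}-(1-\alpha)\big)\big]=0\qquad\text{for all }f\in\mathcal F. \tag{1.1}
$$

For non-negative $f$, this is exact coverage after $P_X$ is tilted by $f$. For the indicator of a group, it is exact coverage within that group.

Split conformal prediction corresponds to constant $f$, and it has two properties that (1.1) does not capture. Its threshold is finite as soon as $n\ge 1/\alpha-1$. For continuous scores, its coverage given the calibration data has a known Beta law (Wilks, 1941; Vovk, 2012).

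The situation is worse for larger classes. Suppose $\mathcal F$ contains the indicator of a group with no calibration point. On that group, the randomized set of Gibbs et al. is either empty or all of $\mathcal Y$, according to a coin toss. The known finite-sample results on calibration-conditional coverage are inequalities, and they weaken as groups become rare.

In many applications covariates are plentiful and only labels are costly, so the analyst can choose the calibration set. For disjoint groups the right choice is familiar: label the same number of points in each group and take an order statistic in each (Vovk et al., 2003). Overlapping groups can have exponentially many intersections, and continuous features provide no strata at all. Oversampling rare regions independently makes an empty group less likely but does not rule it out. We therefore ask: *for a general linear class, which points should be labeled, and how many?*

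### 1.1 Preview of contributions

Our main result, Theorem 1, constructs order statistics for an arbitrary linear class. Their calibration-conditional coverages under all shifts are jointly distributed with a polynomial density on a convex body determined by $P_X$.

#### 1.1.1 Overlapping groups

Take any groups whose indicators span a space of dimension $d$, and let $\alpha=0.1$. We obtain the following, however rare the groups are and however they overlap.

- With $10d-1$ labels, a finite threshold $\hat g\in\mathcal F$ has coverage exactly $0.9$ in every group.
- With $n>30d$ labels, the calibration-conditional coverage of each group has variance at most $0.09\,d/(n-30d)$. To leading order, no exact threshold rule does better even for $d$ disjoint groups.
- If the threshold may be refit at the test point, $9d$ labels suffice for finite thresholds with exact coverage. No smaller design works for every $P_X$.

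#### 1.1.2 Linear shifts

Let $X\sim\mathrm{Unif}[-1,1]$ and $\mathcal F=\{\beta_0+\beta_1x\}$. Draw $n$ covariates with joint density proportional to their range, and label them. Pick a uniform point in that range. As the threshold, use the line through the edge of the upper convex hull of the pairs $(X_i,S_i)$ that lies over this point.

For every distribution of $Y\mid X$, the calibration-conditional coverage of this line is $\mathrm{Beta}(n,2)$. Its coverage under every linear tilt is exactly $n/(n+2)$.

### 1.2 Outline

Section 2 gives the construction and its coverage law. Section 3 centers the law at $1-\alpha$ and bounds its spread, and Section 4 treats optimality. Section 5 covers computation, and Section 6 compares the designs. Proofs are in the Appendix.

**Notation.** Throughout, $0<\alpha\le1/2$ and $\mathcal F=\{\Phi(\cdot)^\top\beta:\beta\in\mathbb R^d\}$, where the coordinates of $\Phi$ are linearly independent in $L_1(P_X)$. We put $\mu=\mathbb E\,\Phi(X)$ and $t_\pm=\max(\pm t,0)$. A *shift* is a nonzero $f\in\mathcal F$ that is non-negative $P_X$-almost surely.

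A *design* is a distribution for $(X_1,\dots,X_n)$, which may depend on $P_X$. Given these covariates, the labels are drawn independently from the unknown $P_{Y\mid X}$, and $S_i=S(X_i,Y_i)$. The test point is independent of all of them. For a set $B$ of $d$ indices, $\Phi_B$ is the square matrix with rows $\Phi(X_j)^\top$, $j\in B$.

## 2 Order statistics for finite dimensional shifts

### 2.1 Warm-up: the Beta law

We first derive the classical law in a form that generalizes. Take $n$ i.i.d. scores with continuous distribution function $F$, and assign them roles. One is the threshold, $r-1$ must lie below it, and $n-r$ must lie above it.

Whatever the scores are, exactly $(r-1)!\,(n-r)!$ assignments succeed. Choosing a successful assignment therefore has the same effect as fixing one assignment in advance and conditioning on its success.

For a fixed assignment, the coverage $u=F(\text{threshold})$ is uniform on $[0,1]$, and success has probability $u^{r-1}(1-u)^{n-r}$ given $u$. Hence the $r$-th order statistic has $\mathrm{Beta}(r,n-r+1)$ coverage.

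The argument needs a uniform base law and a count that does not depend on the scores. Both have analogues for linear classes.

### 2.2 Finite dimensional classes

The performance of a threshold $g\in\mathcal F$ is recorded by its *coverage vector*

$$
u(g)=\mathbb E\big[\Phi(X)\mathbf 1\{S(X,Y)\le g(X)\}\big].
$$

Its coverage under the shift $f=\Phi^\top\theta$ is $\theta^\top u(g)/\theta^\top\mu$. Every coverage vector lies in the zonoid

$$
\mathcal Z=\big\{\mathbb E[\Phi(X)a(X)]\;:\;a:\mathcal X\to[0,1]\text{ measurable}\big\}.
$$

This is a convex body with support function $\theta\mapsto\mathbb E(\Phi(X)^\top\theta)_+$. It takes the place of $[0,1]$.

The roles "below" and "above" are replaced by *checks*. A check is a pair $(f,b)\neq(0,0)$ with $f=\Phi^\top\theta\in\mathcal F$ and $b\ge0$. Its value on a point $(x,s)$ and a threshold $g$ is

$$
\chi(x,s;g)=b+f(x)_+\mathbf 1\{s\le g(x)\}+f(x)_-\mathbf 1\{s>g(x)\}.
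$$

The mean of $\chi$ under $P$ is $L(u(g))$, where $L(u)=b+\mathbb E f(X)_-+\theta^\top u$. Since $\min_{\mathcal Z}L=b$, checks correspond exactly to the nonzero affine functions that are non-negative on $\mathcal Z$.

Fix $k\ge0$ checks $(f_i,b_i)$, with values $\chi_i$ and means $L_i$, and let $n=d+k$. An *assignment* is an injection $\sigma:\{1,\dots,k\}\to\{1,\dots,n\}$, which gives check $i$ to point $\sigma(i)$. Let $B=B_\sigma$ be the set of $d$ unassigned indices. If $\Phi_B$ is nonsingular, let $g_B\in\mathcal F$ interpolate the scores on $B$, and define

$$
W_\sigma(x,s)=|\det\Phi_B|\prod_{i=1}^k\chi_i\big(x_{\sigma(i)},s_{\sigma(i)};g_B\big).
$$

Otherwise set $W_\sigma=0$. Call $s\in\mathbb R^n$ *generic* if no member of $\mathcal F$ interpolates it on a set of indices with linearly dependent feature vectors.

**Lemma 1.** *For fixed $x_1,\dots,x_n$, the total weight $\pi(x)=\sum_\sigma W_\sigma(x,s)$ is the same for all generic $s$.*

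Because $\pi$ does not involve the labels, it can be used to decide which labels to collect. The procedure has three steps.

1. Draw $(X_1,\dots,X_n)$ with density proportional to $\pi$ with respect to $P_X^n$, and label these points.
2. Draw an assignment $\sigma$ with probability $W_\sigma/\pi$.
3. Set $\hat g=g_{B_\sigma}$ and output

$$
\hat C(x)=\{y:S(x,y)\le\hat g(x)\}. \tag{2.1}
$$

Scores with continuous conditional laws are almost surely generic. In general we break ties at random. Each point, including the test point, receives an independent $\xi\sim\mathrm{Unif}[0,1]$. We interpolate both $S$ and $\xi$ on $B$ and compare the pairs lexicographically, including in the definition of $u$. On any finite sample, this agrees with using the generic scores $S+\varepsilon\xi$ for all small $\varepsilon>0$.

**Theorem 1.** *For every $P_{Y\mid X}$, the coverage vector $\hat u=u(\hat g)$ has Lebesgue density proportional to*

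$$
\varphi(u)=\prod_{i=1}^kL_i(u),\qquad u\in\mathcal Z.
$$

Write $\mathrm{cov}_f=\theta^\top\hat u/\theta^\top\mu$ for the calibration-conditional coverage under the shift $f=\Phi^\top\theta$. Theorem 1 gives the joint law of all these quantities. It does not assume that the conditional quantiles of the score belong to $\mathcal F$. Three cases illustrate it.

- *No checks.* Draw $d$ points with density proportional to $|\det\Phi_B|$ and interpolate their scores. Then $\hat u$ is uniform on $\mathcal Z$. Since $\mathcal Z$ is symmetric about $\mu/2$, the coverage is exactly $1/2$ under every shift.
- *Disjoint groups.* Give each group $G$ a total of $r-1$ checks $(\mathbf 1_G,0)$ and $m-r$ checks $(-\mathbf 1_G,0)$. The design is stratified sampling, $\hat g$ is the $r$-th order statistic in each group, and the coverages are independent Beta variables.
- *The example of Section 1.1.2.* Let every check be $(1,0)$. Then $\pi$ is proportional to the range, $\mathcal Z=\{|u_2|\le u_1(1-u_1)\}$, and $\varphi=u_1^{n-2}$. Thus $\hat u_1\sim\mathrm{Beta}(n,2)$ and $\mathbb E\hat u_2=0$.

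Knowledge of $P_X$ can be replaced by a finite unlabeled pool. Apply the results to the empirical distribution of the pool, with the index of a point as its covariate and the rank of the features as $d$. Theorem 1 then describes the coverage over the pool, for any fixed labels. If the pool is i.i.d. from an unknown $P$, each guarantee of the form (1.1) below holds for a test point drawn uniformly from the pool.

*Proof sketch of Theorem 1.* The weights change only when $d+1$ points come to lie on the graph of one function in $\mathcal F$. The feature vectors of these points satisfy a linear relation whose coefficients are, up to sign, the determinants in $W_\sigma$. Every $f_i$ obeys this relation, so the changes cancel. This proves Lemma 1.

The argument of Section 2.1 then reduces the theorem to $k=0$. In that case the density of the fitted coefficients is proportional to the Jacobian of the coverage map. $\square$

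### 2.3 Related work

Calibration-conditional bounds over linear classes are due to Jung et al. (2023), Areces et al. (2024), Duchi (2025) and Bairaktari et al. (2025). For example, Duchi bounds the undercoverage in a group $G$ by a quantity of order $\sqrt{\alpha d\log n/(nP_X(G))}$. Gibbs, Cherian and Candès (2025b) remove the coverage bias of quantile regression asymptotically. These works take i.i.d. labels as given. By choosing the labels, we obtain an exact law and remove the dependence on $P_X(G)$. Han et al. (2026) study label requirements for class-conditional coverage, where the groups are disjoint.

The closest exact law is that of Campi and Garatti (2008). It gives a $\mathrm{Beta}(n-d+1,d)$ distribution for the marginal coverage of a nondegenerate linear program fit to i.i.d. constraints. It does not give the coverage under shifts.

The closest use of design is volume sampling, in which squared determinants make least squares unbiased (Dereziński and Warmuth, 2017). Lewis weight sampling gives nearly optimal absolute loss from few labels (Chen and Dereziński, 2021; Parulekar et al., 2021). Neither line of work concerns exact coverage.

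The geometry behind the case $k=0$ is classical. Shephard (1974) tiles a zonotope by parallelepipeds, and Vitale (1991) expresses the volume of a zonoid as an expected absolute determinant. Dyer and Frieze (1994) and Gautier et al. (2017) sample bases by locating a random point in such a tiling. Our Jacobian calculation is related to the finite-sample density of regression quantiles (Koenker and Bassett, 1978). To our knowledge, Lemma 1 for general checks and the resulting coverage law are new.

## 3 Calibration at a prescribed level

By Theorem 1, the set (2.1) satisfies (1.1) exactly when the density proportional to $\varphi$ has mean $u^*=(1-\alpha)\mu$. Finding such checks is a problem about $\mathcal Z$ alone.

Let $\rho(t)=(1-\alpha)t_++\alpha t_-$ be the pinball loss, and define

$$
N(\theta)=\mathbb E\,\rho(\Phi(X)^\top\theta),\qquad \Theta=\{\theta:N(\theta)\le1\},\qquad L_\theta(u)=1+\theta^\top(u-u^*).
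$$

The support function of $\mathcal Z$ gives $\min_{\mathcal Z}L_\theta=1-N(\theta)$. So each $\theta\in\Theta$ defines a check, $(\Phi^\top\theta,\,1-N(\theta))$, with mean $L_\theta$.

Given $\theta_1,\dots,\theta_J\in\Theta$, we spend the remaining $r=n-d-J$ labels on copies of one further check, found by convex minimization:

$$
\theta_0\in\operatorname*{argmin}_{\theta\in\Theta}\int_{\mathcal Z}L_\theta^{\,r+1}\prod_{j=1}^JL_{\theta_j}\,du,
\qquad
\varphi=L_{\theta_0}^{\,r}\prod_{j=1}^JL_{\theta_j}. \tag{3.1}
$$

### 3.1 Specialization to small budgets

**Theorem 2.** *Let $n\ge d/\alpha-1$, and use the checks (3.1) with $J=0$. Then the set (2.1) satisfies (1.1) for every $P_{Y\mid X}$.*

The threshold belongs to $\mathcal F$, so it is finite at every $x$. For $d=1$, the condition on $n$ is that of split conformal prediction.

### 3.2 Specialization to large budgets

Additional labels can be used to concentrate the law. Let $q=\lceil1/\alpha\rceil$, suppose $n>3dq$, and put $K=\lfloor n/q\rfloor-d$. Choose $a_1,\dots,a_K\in\Theta$ to maximize $\det\sum_ia_ia_i^\top$. This is a D-optimal design (Kiefer and Wolfowitz, 1960) whose design points are checks. Let $\theta_1,\dots,\theta_J$ list each $a_i$ once and each $-a_i/(q-1)$ a total of $q-1$ times.

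**Theorem 3.** *With these checks in (3.1), the set (2.1) satisfies (1.1) for every $P_{Y\mid X}$. Put $v_n=(q-1)d/(n-3dq)$. For every shift $f$ and every $t>0$,*

$$
\operatorname{Var}(\mathrm{cov}_f)\le\alpha^2v_n,
\qquad
\mathbb P\big(|\mathrm{cov}_f-(1-\alpha)|\ge t\big)\le2\exp\Big(-\frac{(n-2dq)t^2}{5d}\Big).
$$

*If $1/\alpha$ is an integer, the variance bound equals $\alpha(1-\alpha)d/(n-3d/\alpha)$.*

A union bound gives the following consequence for groups.

**Corollary 1.** *Let $\mathcal F$ be spanned by the indicators of a finite collection $\mathcal G$ of groups of positive probability. Let $0<\delta<1$ and $n\ge3dq+5dt^{-2}\log(2|\mathcal G|/\delta)$. Then every group has coverage exactly $1-\alpha$. With probability at least $1-\delta$, the calibration-conditional coverages of all groups are within $t$ of this level.*

The same design controls all shifts at once, and its threshold approaches the best quantile fit in $\mathcal F$. Write $R(g)=\mathbb E\,\rho(S-g(X))$.

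**Proposition 1.** *In the setting of Theorem 3, let $\Delta=\sup_{\theta\in\Theta}|\theta^\top(\hat u-u^*)|$. Then $\mathbb E\Delta^2\le2dv_n$, and $|\mathrm{cov}_f-(1-\alpha)|\le\alpha\Delta$ for all shifts $f$. If $\mathbb E|S|<\infty$, then on the event $\Delta<1$,*

$$
R(\hat g)\le\Big(1+\frac{\Delta}{\alpha(1-\Delta)}\Big)\inf_{g\in\mathcal F}R(g).
$$

## 4 The optimal number of labels

### 4.1 Lower bounds

For every class of dimension $d$, some covariate distribution turns the problem into that of $d$ disjoint groups.

**Theorem 4.** *Let $\mathcal Y=\mathbb R$ and $S(x,y)=y$. Let $P_X$ be uniform on $d$ points with linearly independent feature vectors. Consider any design with $n$ labels and any randomized prediction rule, both of which may depend on $P_X$.*

1. *Suppose that, for every $P_{Y\mid X}$, the prediction set is almost surely bounded above and has coverage at least $1-\alpha$ under every shift. Then $n\ge d(1-\alpha)/\alpha$. If each covariate may be chosen after seeing the earlier labels, then $n\ge d\,(1/(e\alpha)-1)$ still holds.*

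2. *Suppose that the sets have the form $\{y:y\le\hat t(x)\}$ and satisfy (1.1) for every continuous $P_{Y\mid X}$. Then, for some such law and some shift $f$, the coverage given $\hat t$ satisfies*

$$
\operatorname{Var}(\mathrm{cov}_f)\ge\frac{\alpha(1-\alpha)d}{n}\Big(1-\sqrt{\frac{d}{2\alpha(1-\alpha)n}}\Big).
$$

When $1/\alpha$ is an integer, Theorems 3 and 4 show that the minimax variance is $(1+o(1))\,\alpha(1-\alpha)d/n$ as $\alpha n/d\to\infty$. Theorem 2 is then within $d-1$ labels of the first lower bound.

### 4.2 Attaining the bound by conditional calibration

The remaining gap closes if the threshold is refit at the test point. Let $m=\lceil(1-\alpha)/\alpha\rceil$ and $n=md$. Draw $m$ independent blocks of $d$ covariates, each with density proportional to $|\det\Phi_B|$ with respect to $P_X^d$. After the points are shuffled, their density is proportional to

$$
\Pi(x_1,\dots,x_n)=\sum_{\{B_1,\dots,B_m\}}\ \prod_{l=1}^m|\det\Phi_{B_l}|,
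$$

where the sum runs over all partitions into blocks of size $d$.

For $1\le i\le n+1$, let $w_i$ be the value of $\Pi$ on the covariates $X_1,\dots,X_{n+1}$ with $X_i$ removed. These are the weighted exchangeability weights of Tibshirani et al. (2019). We insert them into the dual program of Gibbs et al. (2025a). For an imputed test score $s$, let $\eta^s$ be the solution of smallest Euclidean norm to

$$
\max_{\eta\in[-\alpha,1-\alpha]^{n+1}}\ \sum_{i=1}^nw_i\eta_iS_i+w_{n+1}\eta_{n+1}s
\quad\text{subject to}\quad\sum_{i=1}^{n+1}w_i\eta_i\Phi(X_i)=0. \tag{4.1}
$$

With an independent $U\sim\mathrm{Unif}(-\alpha,1-\alpha)$, output $\hat C(X_{n+1})=\{y:\eta_{n+1}^{S(X_{n+1},y)}<U\}$.

**Theorem 5.** *This set satisfies (1.1) for every $P_{Y\mid X}$. Almost surely, at every test covariate, the accepted scores form a lower half-line with a finite endpoint.*

For integer $1/\alpha$, the worst-case size of the smallest design is therefore exactly $d(1-\alpha)/\alpha$, for every class of dimension $d$.

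## 5 Computing the prediction set

The design of Section 2 can be sampled without evaluating $\pi$. Since it does not depend on $P_{Y\mid X}$, we may generate it using synthetic scores. Let $\tilde p(s\mid x)$ be the logistic density with scale $1+\|\Phi(x)\|_2$. Let $\tilde u(\beta)$ be the coverage vector of $\Phi^\top\beta$ under this law.

1. Draw $u$ from the log-concave density proportional to $\varphi$. Solve $\tilde u(\beta)=u$, which is a smooth convex problem.
2. Draw $d$ covariates with density proportional to $(\det\Phi_B)^2\prod_{j\in B}\tilde p(\Phi(x_j)^\top\beta\mid x_j)$ with respect to $P_X^d$. Give them the scores $\Phi(x_j)^\top\beta$.
3. For each check $i$, independently draw a covariate and score from the synthetic law tilted by $\chi_i(\cdot\,;\Phi^\top\beta)$. Shuffle all $n$ points.

This yields covariates $X$, synthetic scores $\tilde S$ and an assignment $\sigma$. Now collect the true scores $S$, and move the score vector $s$ along the segment from $\tilde S$ to $S$.

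Suppose that a point $j=\sigma(i)$ crosses the current fit. Let $c$ be the linear dependency among the feature vectors of $B_\sigma\cup\{j\}$, signed so that $c^\top s$ is increasing. If $c_jf_i(X_j)>0$, pivot with probability $|f_i(X_j)|/(b_i+|f_i(X_j)|)$. A pivot swaps the roles of $j$ and an index $l\in B_\sigma$, chosen with probability proportional to $(c_lf_i(X_l))_-$.

**Proposition 2.** *The covariates and the final assignment have the law prescribed in Section 2.2. There are at most $\binom{n}{d+1}$ crossings.*

When all checks coincide, as in Theorem 2, one linear program can replace the pivots.

**Proposition 3.** *Suppose all checks equal $(f,b)$, with $f=\Phi^\top\theta$ and $b>0$. Put $\omega_j=\log(1+|f(X_j)|/b)/|f(X_j)|$, read as $1/b$ if $f(X_j)=0$. Draw $v$ with density proportional to $e^{\theta^\top v}$ on $\sum_j[0,\omega_j]\Phi(X_j)$. Then, given the labeled data, the minimizer of*

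$$
\beta\mapsto\sum_{j=1}^n\omega_j\big(\Phi(X_j)^\top\beta-S_j\big)_+-v^\top\beta
$$

*has the same law as the coefficients of $\hat g$. In Theorem 2, $b>0$ whenever $n>d/\alpha-1$.*

This is a weighted quantile regression with a random linear term. In both propositions, tied scores are replaced by $S+\varepsilon\xi$ when selecting the interpolated points.

## 6 Choosing the design

Theorem 2 suits budgets near $d/\alpha$, and its fit is a single linear program. Theorem 3 suits larger budgets, where the spread of the coverage matters. For both, any calibration-conditional error probability can be simulated from Theorem 1 before a label is collected. Theorem 5 attains the minimum number of labels and uses $P_X$ only through sampling, but we know no efficient general algorithm for its weights.

Our results are theoretical and assume exact sampling and optimization. The pivot bound is polynomial only for fixed $d$. We do not know whether a threshold in $\mathcal F$ can always attain the label count of Theorem 5. Finally, the simultaneous bound of Proposition 1 has order $d/\sqrt n$ for fixed $\alpha$, and we do not claim that this is optimal.

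## A Appendix

We write $\tau=1-\alpha$ and $\Phi_j=\Phi(x_j)$.

### A.1 Proofs of the coverage law

**Proof of Lemma 1.** A *circuit* is a nonzero $c\in\mathbb R^n$ of minimal support with $\sum_jc_j\Phi_j=0$. There are finitely many up to scaling. The vector $s$ is generic exactly when it avoids all the hyperplanes $c^\perp$.

If $\Phi_B$ is nonsingular and $j\notin B$, there is a unique circuit $c^{B,j}$ supported in $B\cup\{j\}$ with $j$-th entry $1$. It satisfies

$$
s_j-g_B(x_j)=(c^{B,j})^\top s.
$$

Hence each $W_\sigma$ is constant on each chamber of the hyperplane arrangement, and it suffices to compare adjacent chambers. Take $s^0$ lying on exactly one hyperplane $c^\perp$, and let $s^\pm=s^0\pm tc$ for small $t>0$.

The weight of $\sigma$ can differ at $s^+$ and $s^-$ only if $\Phi_{B_\sigma}$ is nonsingular and $\operatorname{supp}(c)\setminus B_\sigma=\{\sigma(i)\}$ for some $i$. This $i$ is unique. Sort these assignments into classes according to $i$ and the values $\sigma(i')$ for $i'\ne i$.

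Fix a class, and let $D=B_\sigma\cup\{\sigma(i)\}$. This set of $d+1$ indices is common to the class. Its feature vectors have rank $d$, so $c$ spans their dependencies. By Cramer's rule, there is $\kappa>0$ such that

$$
|\det\Phi_{D\setminus\{j\}}|=\kappa|c_j|,\qquad j\in D.
$$

The class thus has exactly one member $\sigma_j$ with $\sigma_j(i)=j$ for each $j\in\operatorname{supp}(c)$.

At $s^0$, one function in $\mathcal F$ interpolates all of $D$, so all members of the class have the same fit. Points outside $D$ have nonzero residuals, because $s^0$ lies on no other hyperplane. The product of the checks $i'\ne i$ therefore has one value $Q$, for all members and at both $s^+$ and $s^-$.

Under $\sigma_j$, the residual of $j$ at $s^\pm$ is $\pm t\|c\|^2/c_j$. Since $\chi_i(x,s;g)=b_i+f_i(x)_-+f_i(x)\mathbf 1\{s\le g(x)\}$, we get

$$
W_{\sigma_j}(x,s^-)-W_{\sigma_j}(x,s^+)=\kappa Q\,|c_j|\operatorname{sign}(c_j)f_i(x_j)=\kappa Q\,c_jf_i(x_j). \tag{A.1}
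$$

These differences sum to zero over $j$, because $f_i\in\mathcal F$ and $\sum_jc_j\Phi_j=0$. $\square$

**Proof of Theorem 1.** Define a measure $\nu$ on $\mathcal Z$ by

$$
\int h\,d\nu=\mathbb E_{P^d}\big[|\det\Phi_B|\,h(u(g_B))\big],\qquad B=\{1,\dots,d\}.
$$

It is finite by Hadamard's inequality. Under $P^n$, fix $\sigma$ and condition on the points in $B_\sigma$. The checks are then independent, with means $L_i(u(g_{B_\sigma}))$. Summing over the $n!/d!$ assignments gives, for bounded measurable $h$,

$$
\mathbb E_{P^n}\Big[\sum_\sigma W_\sigma\,h(u(g_{B_\sigma}))\Big]=\frac{n!}{d!}\int h\varphi\,d\nu. \tag{A.2}
$$

Take $h=1$. By Lemma 1, the left side is $\mathbb E_{P_X^n}\pi$, which does not depend on the conditional law of the scores. This holds for every $k$ and every choice of checks. Products of non-negative affine functions span the polynomials, and $\mathcal Z$ is compact. So $\nu$ itself does not depend on the conditional law of the scores.

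We may therefore compute $\nu$ under the logistic law $\tilde p$ of Section 5, with scale $\zeta(x)=1+\|\Phi(x)\|_2$. The coverage map $\tilde u$ is the gradient of

$$
\Lambda(\beta)=\mathbb E\big[\zeta(X)\log\big(1+e^{\Phi(X)^\top\beta/\zeta(X)}\big)\big].
$$

Its derivative $\nabla\tilde u(\beta)=\mathbb E[\Phi\Phi^\top\tilde p(\Phi^\top\beta\mid X)]$ is finite, continuous and positive definite. Thus $\tilde u$ is a diffeomorphism onto an open subset of $\mathcal Z$.

The function $\Lambda$ dominates the support function of $\mathcal Z$. For $u\in\operatorname{int}\mathcal Z$, the function $\Lambda(\beta)-u^\top\beta$ is therefore coercive, and its minimizer solves $\tilde u(\beta)=u$. The image of $\tilde u$ is thus $\operatorname{int}\mathcal Z$.

Substitute $S_B=\Phi_B\beta$ in the definition of $\nu$, and apply the integral form of the Cauchy–Binet formula:

$$
\begin{aligned}
\int h\,d\nu&=\int h(\tilde u(\beta))\,\mathbb E_{P_X^d}\Big[(\det\Phi_B)^2\prod_{j\in B}\tilde p(\Phi_j^\top\beta\mid X_j)\Big]d\beta\\
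&=d!\int h(\tilde u(\beta))\det\nabla\tilde u(\beta)\,d\beta
=d!\int_{\mathcal Z}h(u)\,du.
\end{aligned} \tag{A.3}
$$

In particular, $\mathbb E_{P_X^n}\pi=n!\int_{\mathcal Z}\varphi$ is positive and finite, so the design is well defined. Under the procedure, the data and $\sigma$ have joint density $W_\sigma/\mathbb E_{P_X^n}\pi$ with respect to $P^n$ and counting measure. By (A.2) and (A.3), $\mathbb Eh(\hat u)=\int_{\mathcal Z}h\varphi/\int_{\mathcal Z}\varphi$. $\square$

### A.2 Proofs for Section 3

The set $\Theta$ is compact and convex, with $0$ in its interior. Since $\rho(-t)\le(\tau/\alpha)\rho(t)$,

$$
-(\alpha/\tau)\,\Theta\subseteq\Theta. \tag{A.4}
$$

By separation, $y\in\mathcal Z$ if and only if $L_\theta(y)\ge0$ for all $\theta\in\Theta$.

We also use a dilation inequality. If $L_1,\dots,L_k$ are affine and non-negative on $\mathcal Z$, and $y\in\mathcal Z$, then

$$
\sum_{i=1}^kL_i(y)\int_{\mathcal Z}\prod_{j\ne i}L_j\le(d+k)\int_{\mathcal Z}\prod_jL_j. \tag{A.5}
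$$

To see this, note that $u\mapsto(1-t)u+ty$ maps $\mathcal Z$ into itself for $t\in[0,1]$. Hence

$$
(1-t)^d\int_{\mathcal Z}\prod_i\big((1-t)L_i(u)+tL_i(y)\big)\,du\le\int_{\mathcal Z}\prod_iL_i,
$$

with equality at $t=0$. Differentiating there gives (A.5).

**Lemma 2.** *The density proportional to $\varphi$ in (3.1) has mean $u^*$ in each of the following cases:*

- *(a) $J=0$ and $r+1\ge d\tau/\alpha$;*
- *(b) $\sum_{j=1}^J\theta_j=0$ and $r\ge d\tau/\alpha$.*

*Proof.* Let $\bar u$ be the mean, and suppose that $z=\bar u-u^*\ne0$. The gradient of the objective in (3.1) at $\theta_0$ is a positive multiple of $z$. So $\theta_0$ minimizes $\theta^\top z$ over $\Theta$, and $\epsilon=-\theta_0^\top z$ is positive.

Put $\lambda=\alpha/(\tau\epsilon)$ and $y=u^*-\lambda z$. For $\theta\in\Theta$, (A.4) gives $-(\alpha/\tau)\theta^\top z\ge-\epsilon$, which says that $L_\theta(y)\ge0$. Thus $y\in\mathcal Z$. Also $L_{\theta_0}(y)=1/\tau$.

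In case (a), apply (A.5) to $r+1$ copies of $L_{\theta_0}$ and divide by $\int\varphi$. This gives

$$
(r+1)/\tau\le(d+r+1)L_{\theta_0}(\bar u)=(d+r+1)(1-\epsilon).
$$

Hence $(r+1)\alpha/\tau<d$, a contradiction.

In case (b), let $L_1,\dots,L_k$ be the $k=r+J$ factors of $\varphi$. Write $L_i(\bar u)=1+t_i>0$. Then $L_i(y)=1-\lambda t_i$ and $\sum_it_i=-r\epsilon$. By Jensen's inequality, the mean of $1/L_i$ is at least $1/(1+t_i)$. So (A.5) and the bound $t/(1+t)\le t$ give

$$
d\ge\sum_{i=1}^k\Big(\frac{1-\lambda t_i}{1+t_i}-1\Big)=-(1+\lambda)\sum_{i=1}^k\frac{t_i}{1+t_i}\ge(1+\lambda)r\epsilon>\frac{r\alpha}{\tau}.
$$

This is again a contradiction. $\square$

**Proof of Theorem 2.** With $r=n-d\ge0$, the hypothesis is condition (a) of Lemma 2. By Theorem 1, $\mathbb E\hat u=u^*$, which is (1.1). $\square$

The next proof uses two standard inequalities (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Let $T$ have density $e^{-\psi}$ on a bounded open convex set, where $\psi$ is $C^2$ with positive definite Hessian $H$. Then

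$$
\operatorname{Var}(\theta^\top T)\le\mathbb E[\theta^\top H(T)^{-1}\theta]. \tag{A.6}
$$

If moreover $H\succeq A\succ0$ everywhere, then for $\theta\neq0$,

$$
\mathbb P\big(|\theta^\top(T-\mathbb ET)|\ge t\big)\le2\exp\big(-t^2/(2\theta^\top A^{-1}\theta)\big). \tag{A.7}
$$

**Proof of Theorem 3.** Let $p=q-1\ge\tau/\alpha$. By (A.4), each $-a_i/p$ lies in $\Theta$. The $J=qK$ vectors $\theta_j$ sum to zero, and $r=n-d-qK\ge pd$. Lemma 2(b) gives $\mathbb E\hat u=u^*$, and hence (1.1).

*The design bound.* We use the standard exchange argument for D-optimal designs (see Madan et al., 2019). Let $M=\sum_ia_ia_i^\top$, which is invertible because $K\ge2d$ and $\Theta$ has interior. Fix $\theta\in\Theta$ and put $h=\theta^\top M^{-1}\theta$. Replacing $a_i$ by $\theta$ multiplies $\det M$ by

$$
(1-a_i^\top M^{-1}a_i)(1+h)+(a_i^\top M^{-1}\theta)^2,
$$

and this factor is at most $1$. Summing over $i$ gives $(K-d)(1+h)+h\le K$. Therefore

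$$
\theta^\top M^{-1}\theta\le\frac d{K-d+1}\le\frac{qd}{n-2dq}. \tag{A.8}
$$

*The variance.* We have $\sum_{j=1}^J\theta_j\theta_j^\top=(q/p)M$. By (A.8), each $\theta\in\Theta$ can be written as $\sum_j\lambda_j\theta_j$ with

$$
\sum_j\lambda_j^2\le\gamma:=\frac{pd}{n-2dq}<1.
$$

On $\operatorname{int}\mathcal Z$, the Hessian of $-\log\varphi$ satisfies

$$
H(u)\succeq\sum_{j=1}^J\frac{\theta_j\theta_j^\top}{L_{\theta_j}(u)^2}.
$$

By Cauchy–Schwarz, $\theta^\top H(u)^{-1}\theta\le\sum_j\lambda_j^2L_{\theta_j}(u)^2$.

Let $V=\sup_{\theta\in\Theta}\operatorname{Var}(\theta^\top\hat u)$, which is finite. Since $\mathbb EL_{\theta_j}(\hat u)=1$, we have $\mathbb EL_{\theta_j}(\hat u)^2\le1+V$. Then (A.6) gives $V\le\gamma(1+V)$, so $V\le\gamma/(1-\gamma)\le v_n$.

Now let $f=\Phi^\top\beta$ be a shift, scaled so that $\mathbb Ef(X)=1$. Then $\theta=-\beta/\alpha$ lies in $\Theta$, and

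$$
\mathrm{cov}_f-\tau=-\alpha\,\theta^\top(\hat u-u^*). \tag{A.9}
$$

This proves the variance bound.

*The tail.* The identity $L_{a_i}+pL_{-a_i/p}=q$ shows that $L_{a_i}\le q$ and $L_{-a_i/p}\le q/p$ on $\mathcal Z$. Hence $H\succeq M/q$. By (A.7)–(A.9),

$$
\mathbb P(|\mathrm{cov}_f-\tau|\ge t)\le2\exp\Big(-\frac{(n-2dq)t^2}{2\alpha^2q^2d}\Big).
$$

Finally, $\alpha q\le3/2$. $\square$

**Proof of Proposition 1.** Let $z=\hat u-u^*$. By (A.8), $\Delta^2\le d\,z^\top Mz/(K-d+1)$. Also $\mathbb E\,z^\top Mz\le KV$ and $K\ge2d$, so $\mathbb E\Delta^2\le2dv_n$. The coverage bound follows from (A.9).

Write $\hat g=\Phi^\top\hat\beta$. However ties are broken, $z$ is a subgradient of $\beta\mapsto R(\Phi^\top\beta)$ at $\hat\beta$. For $g=\Phi^\top\beta$, subadditivity of $\rho$ gives

$$
R(\hat g)-R(g)\le z^\top(\hat\beta-\beta)\le\Delta\,N(\beta-\hat\beta)\le\Delta\Big(R(\hat g)+\frac\tau\alpha R(g)\Big).
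$$

Rearranging proves the last claim. $\square$

### A.3 Proofs for Section 4

**Proof of Theorem 4.** On the support of $P_X$, the indicator of each atom is a shift. Let $\bar n=n/d$. Choose an atom $x$ whose number of labels $n_x$ satisfies $\mathbb En_x\le\bar n$.

*Part 1.* We use a standard scale-separation argument. Set the response to zero away from $x$. Fix an integer $I$ and let $y_1=0$. Given $y_1<\dots<y_j$, choose $y_{j+1}>y_j$ so that $\mathbb P(y_{j+1}\in\hat C(x))\le1/I$ when $Y\mid X=x$ is uniform on $\{y_1,\dots,y_j\}$. This is possible because $\hat C(x)$ is almost surely bounded above.

Now let $Y\mid X=x$ be uniform on $\{y_1,\dots,y_I\}$. Given the design, all labels at $x$ fall among the first $j$ values with probability $(j/I)^{n_x}$. They are then i.i.d. uniform on those values. Hence

$$
\alpha\ge\frac1I\sum_{j=1}^{I-1}\mathbb P(y_{j+1}\notin\hat C(x))\ge\frac1I\sum_{j=1}^{I-1}\Big(\mathbb E(j/I)^{n_x}-\frac1I\Big).
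$$

Letting $I\to\infty$ gives $\alpha\ge\mathbb E[1/(n_x+1)]\ge1/(\bar n+1)$.

For a sequential method, choose $x$ and define $n_x$ from the run in which every response is zero. Change each response at $x$ to $y$ independently with probability $t=1/(\bar n+1)$. The run is unchanged with probability

$$
\mathbb E(1-t)^{n_x}\ge(1-t)^{\bar n}\ge1/e.
$$

As $y\to\infty$, the probability that the original run covers $y$ tends to zero. Thus $\alpha\ge t/e$, which is the stated bound.

*Part 2.* Let every response be uniform on $[0,1]$, and let $T$ be $\hat t(x)$ clipped to $[0,1]$. Then $T$ is the calibration-conditional coverage at $x$, and $\mathbb ET=\tau$. Put $h(s)=\mathbb P(T>s)-\tau$, which integrates to zero over $[0,1]$.

Change the response density at $x$ to $1+\epsilon h$. Exact coverage gives, for all small $\epsilon$,

$$
\mathbb E\Big[\Big(T+\epsilon\int_0^Th\Big)\prod_{j:X_j=x}(1+\epsilon h(Y_j))\Big]=\tau.
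$$

The coefficient of $\epsilon$ must vanish, so $\|h\|_2^2=-\mathbb E[T\sum_{j:X_j=x}h(Y_j)]$. The sum has mean zero and variance at most $\bar n\|h\|_2^2$. By Cauchy–Schwarz, $\|h\|_2^2\le\bar n\operatorname{Var}T$.

If $T'$ is an independent copy of $T$, then

$$
\|h\|_2^2=\mathbb E\min(T,T')-\tau^2=\alpha\tau-\tfrac12\mathbb E|T-T'|\ge\alpha\tau-\sqrt{\operatorname{Var}T/2}.
$$

So either $\operatorname{Var}T>\alpha\tau/\bar n$, or $\bar n\operatorname{Var}T\ge\alpha\tau-\sqrt{\alpha\tau/(2\bar n)}$. Both imply the claim. $\square$

**Proof of Theorem 5.** Write $\eta=\eta^{S_{n+1}}$. Given the data and the test point, the probability of coverage is $\tau-\eta_{n+1}$. The $n+1$ points have joint density proportional to $w_{n+1}$ with respect to $P^{n+1}$. Both $w$ and $\eta$ are equivariant under permutations of these points. Therefore

$$
\mathbb E_{P^{n+1}}[w_{n+1}\eta_{n+1}\Phi_{n+1}]=\frac1{n+1}\mathbb E_{P^{n+1}}\sum_{i=1}^{n+1}w_i\eta_i\Phi_i=0,
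$$

which is (1.1).

For finiteness, fix any test covariate, and note that $w_{n+1}>0$ almost surely. Take a partition of $\{1,\dots,n\}$ with nonzero weight, and one of its blocks $B$. By Cramer's rule,

$$
|\det\Phi_B|\,\Phi_{n+1}=\sum_{j\in B}\pm|\det\Phi_{(B\setminus\{j\})\cup\{n+1\}}|\,\Phi_j.
$$

Multiply by the absolute determinants of the other blocks. Then sum over the $m$ blocks and over all such partitions. The left side becomes $m\,w_{n+1}\Phi_{n+1}$.

For fixed $j$, replacing $j$ by $n+1$ maps these partitions injectively to partitions of $\{1,\dots,n+1\}\setminus\{j\}$. The total coefficient of $\Phi_j$ is thus at most $w_j$ in absolute value. We obtain

$$
m\,w_{n+1}\Phi_{n+1}=\sum_{j=1}^ne_jw_j\Phi_j,\qquad|e_j|\le1.
$$

Since $\tau/m\le\alpha\le\tau$, the vector $\eta^+=(-\tau e_1/m,\dots,-\tau e_n/m,\tau)$ is feasible in (4.1). So is $-(\alpha/\tau)\eta^+$, whose last coordinate is $-\alpha$.

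The feasible set is a polytope that does not depend on $s$. Comparing its finitely many vertices shows that $\eta^s_{n+1}=\tau$ for all large $s$, and $\eta^s_{n+1}=-\alpha$ for all sufficiently negative $s$. Adding the optimality inequalities at $s$ and $s'$ gives $(s-s')(\eta^s_{n+1}-\eta^{s'}_{n+1})\ge0$, as in Gibbs et al. (2025a). Hence $\{s:\eta^s_{n+1}<U\}$ is a lower half-line with a finite endpoint. $\square$

### A.4 Proofs for Section 5

**Proof of Proposition 2.** Under the synthetic law, consider the distribution with density proportional to $W_\sigma$ for a fixed $\sigma$. The substitution in (A.3) shows that $\beta$ has density proportional to $\varphi(\tilde u(\beta))\det\nabla\tilde u(\beta)$. Given $\beta$, the points have the laws in steps 2 and 3. After shuffling, $(X,\tilde S,\sigma)$ therefore has density proportional to $W_\sigma$.

By Lemma 1, $X$ follows the design. Given $X$, the vector $\tilde S$ has a Lebesgue density. Given both, $\sigma$ has probabilities $W_\sigma(X,\tilde S)/\pi(X)$. Conditioning on $S$ changes neither of these conditional laws.

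Almost surely, the segment meets the circuit hyperplanes one at a time, and each at most once. There are at most $\binom n{d+1}$ such hyperplanes, since each circuit extends to a set of $d+1$ indices of rank $d$ that contains no other circuit.

At a crossing, consider one class from the proof of Lemma 1. If $c_jf_i(X_j)>0$, the member $\sigma_j$ has weight $\kappa Q|c_j|(b_i+|f_i(X_j)|)$ before the crossing. The pivot rule removes exactly $\kappa Q\,c_jf_i(X_j)$ from it. Since $\sum_jc_jf_i(X_j)=0$, each member $\sigma_l$ receives exactly $\kappa Q(c_lf_i(X_l))_-$. These are the changes in (A.1). By induction, $\sigma$ has probabilities $W_\sigma/\pi$ along the whole segment. $\square$

**Proof of Proposition 3.** Let $F(\beta)=\sum_j\omega_j(\Phi_j^\top\beta-S_j)_+$. For generic scores, the subdifferential of $F$ at the coefficients of $g_B$ is the parallelepiped

$$
T_B=\sum_{j\notin B}\omega_j\Phi_j\mathbf 1\{S_j<g_B(X_j)\}+\sum_{j\in B}[0,\omega_j]\Phi_j.
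$$

For $v\in\sum_j[0,\omega_j]\Phi_j$, the function $F(\beta)-v^\top\beta$ is bounded below. The $\Phi_j$ span $\mathbb R^d$, so the minimum is attained at some $g_B$, and then $v\in T_B$. If $v$ is interior to $T_B$, the minimizer is unique. Thus the sets $T_B$ tile the support of $v$.

Write $f_j=f(X_j)$. The definition of $\omega_j$ gives

$$
e^{\omega_jf_j}=\frac{b+(f_j)_+}{b+(f_j)_-},\qquad\int_0^{\omega_j}e^{tf_j}dt=\frac1{b+(f_j)_-}.
$$

Hence $\int_{T_B}e^{\theta^\top v}dv=W_\sigma/\prod_{j=1}^n(b+(f_j)_-)$ for each of the $k!$ assignments with $B_\sigma=B$. The denominator does not depend on $B$, which proves the first claim.

Finally, suppose that $b=0$ in Theorem 2. Then $N(\theta_0)=1$, so $\max_{\mathcal Z}L_{\theta_0}=1+N(-\theta_0)\ge1/\tau$. Apply (A.5) to $r+1$ copies of $L_{\theta_0}$, with $y$ a maximizer. Since $\mathbb EL_{\theta_0}(\hat u)=1$, this gives $(r+1)/\tau\le d+r+1$, that is, $n\le d/\alpha-1$. $\square$
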